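\documentclass[twocolumn,aps,amsmath,amssymb,floatfix]{revtex4}
\begin{document}
\title{Weak Disorder in Fibonacci Sequences with Arbitrary Integer Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We ask which errors perturb the growth of the Fibonacci sequence only
weakly. At each step, with probability $\epsilon$, the Fibonacci rule
is replaced by a fixed linear rule with integer coefficients and
finite memory. For every such rule that cannot annihilate all
sequences, we obtain the leading behavior of the Lyapunov exponent as
$\epsilon\to0$, with a rigorous error bound. There are three
possibilities. Usually, the exponent changes linearly, with the slope
predicted from a single error. For an explicit list of families of
rules, pairs of errors lower this slope by exactly $\ln\lambda$, where
$\lambda$ is the golden ratio. For one further family, the exponent
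collapses to $\sqrt{m\epsilon/2}\,\ln\lambda+O(\epsilon)$, with an
integer $m\geq0$ that can be read off from the rule.
\end{abstract}
\maketitle

The Fibonacci numbers, $F_{n+1}=F_n+F_{n-1}$ with $F_0=0$ and $F_1=1$,
are the standard example of exponential growth under a linear
recursion. Their random variants are a testing ground for the theory
of random matrix products \cite{dv,jrr}.

Prompted by imperfect spirals in sunflowers, Ben-Naim and Krapivsky
\cite{bk} allowed the recursion to make rare errors, such as the shift
$x_{n+1}=x_n+x_{n-2}$ or the doubling $x_{n+1}=2x_n$. By following the
relaxation after one error, they found that the growth rate changes in
proportion to the error probability. Is this true whatever the error
may be?

To answer this question, we fix integers $c_0,\ldots,c_k$, with
$k\geq1$, and choose independently at each step
\begin{equation}
\label{def}
x_{n+1}=
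\begin{cases}
x_n+x_{n-1} & {\rm prob}\quad 1-\epsilon;\\
c_0x_n+\cdots+c_kx_{n-k} & {\rm prob}\quad \epsilon,
\end{cases}
\end{equation}
where $0<\epsilon<1$. Step $n$ multiplies the {\it window}
$(x_{n-k},\ldots,x_n)$ by a random matrix $M_n$. The Lyapunov exponent
\begin{equation}
\beta=\lim_{n\to\infty}n^{-1}\ln\|M_n\cdots M_1\|
\end{equation}
exists almost surely and is not random \cite{fk}. Increasing $k$ by
adding zero coefficients does not change it. Without errors,
$\beta=\ln\lambda$ with $\lambda=(1+\sqrt5)/2$. Below, a bar denotes
the conjugation $\sqrt5\to-\sqrt5$, so that $\bar\lambda=-1/\lambda$.

Let $e_n=x_n-x_{n-1}-x_{n-2}$ be the {\it defect} at step $n$.
Eliminating the oldest elements one at a time, we write the error rule
uniquely as
\begin{equation}
\label{form}
x_{n+1}=a\,x_n+b\,x_{n-1}+\sum_{d\geq1}g_d\,e_{n+1-d}
\end{equation}
with integers $a,b,g_d$, and $g_d=0$ for $d\geq k$.

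We call the rule {\it fatal} if some finite succession of steps sends
every window to zero. An example is $x_{n+1}=-x_n$, where two errors
two steps apart produce two consecutive zeros. Fatal rules have
$\beta=-\infty$, and we exclude them. A nonzero rule with all
$c_j\geq0$ preserves positivity, so it is not fatal. Neither is any
rule with
\begin{equation}
\label{norm}
(a-1)^2-(a-1)(b-1)-(b-1)^2\neq\pm1.
\end{equation}
Indeed, the left side is the norm of
$\lambda-a-b/\lambda\in\mathbb{Z}[\lambda]$. Modulo this element,
$x_n=\lambda^n$ obeys both recursions, and it never vanishes if the
element is not a unit.

We prove two results, which together cover every nonfatal rule. All
error terms refer to $\epsilon\to0$, with constants that depend on the
rule. The first result is that if $(a,b)\neq(0,-1)$, then
\begin{equation}
\label{linear}
\beta=\ln\lambda+\big(\ln|s|-\delta\ln\lambda\big)\,\epsilon+O(\epsilon^2),
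\end{equation}
where
\begin{equation}
\label{s}
s=\frac{a+(b+1)/\lambda}{\sqrt5}.
\end{equation}
Here $\delta=1$ if $a$, $b$, and the indicated coefficient $g_d$ match
a column of the list
\begin{equation}
\label{list}
\begin{array}{c|rrrrrrrr}
d   & 1 & 1   & 1 & 2  & 2   & 2  & 3 & 3\\ \hline
a   & 2 & -10 & 0 & -1 & -17 & -1 & 0 & 14\\
b   & -2& -6  & 0 & 2  & -10 & 0  & 1 & 9\\
g_d & 0 & 8   & 0 & 0  & 24  & 0  & 3 & -43
\end{array}
\end{equation}
and $\delta=0$ otherwise. The two columns with $b=0$ contain only
fatal rules. The term $\ln|s|$ is the effect of a single error, and
for the other listed rules it does not give the correct slope. For
instance, the error $x_{n+1}=2(x_n-x_{n-1})$ satisfies (\ref{norm})
and has $s=1/\lambda$, yet
$\beta=(1-2\epsilon)\ln\lambda+O(\epsilon^2)$.

The second result concerns the rules with $(a,b)=(0,-1)$, or
equivalently $s=0$. By (\ref{norm}), they are never fatal. If $m$ is
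the number of nonzero coefficients $g_d$, then
\begin{equation}
\label{root}
\beta=\sqrt{\frac{m\epsilon}{2}}\;\ln\lambda+O(\epsilon).
\end{equation}
Thus $\beta\to0$ as $\epsilon\to0$, and the sizes of the $g_d$ do not
enter the leading term. Changing one sign in the shift model of
Ref.~\cite{bk} is enough to cause this collapse: the error
$x_{n+1}=x_{n-2}-x_n$ equals $-x_{n-1}-e_n$, so it has $m=1$.

Special cases of (\ref{linear}) are known. Shift and doubling give
$s=2/\sqrt5$ and $s=\lambda^2/\sqrt5$, confirming the perturbative
slopes of Ref.~\cite{bk}. The error $x_{n+1}=x_n-x_{n-1}$ gives the
slope $-\frac12\ln5$, which Janvresse, Rittaud, and de la Rue derived
from an exact solution \cite{jrr}. The general analyticity and
continuity theorems \cite{yp,bv} assume invertible matrices with
positive probabilities, so they do not reach $\epsilon=0$. Kifer
\cite{yk} showed that an exponent can jump when a probability
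vanishes, and the case $m=0$ of (\ref{root}) is essentially his
example. Fractional powers also occur when matrix entries, rather than
probabilities, become small \cite{dh,ggg}. To our knowledge, the
anomalous slope, the square-root law, and the classification are new.

Our method has two precedents. We compare a degenerating product with
its dominant terms, in the spirit of Ref.~\cite{df}, and we cut
products at their singular factors, as in Refs.~\cite{lr,ddgk}. The
main task is to control cancellations between terms.

We begin with the effect of one or two errors. Describe the last two
elements by amplitudes $u=(u^+,u^-)$,
\begin{equation}
x_{n-1}=u^++u^-,\qquad x_n=\lambda u^++\bar\lambda u^-,
\end{equation}
and put $\|u\|=\max|u^\pm|$. A normal step multiplies $u$ by $D$, and
the step $x_{n+1}=ax_n+bx_{n-1}$ multiplies it by $SD$, where
\begin{equation}
D=\begin{pmatrix}\lambda&0\\0&\bar\lambda\end{pmatrix},\qquad
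S=\begin{pmatrix}s&1-\bar s\\1-s&\bar s\end{pmatrix}.
\end{equation}
On a window without defects, one error therefore acts as $SD$. If
$s=1$, it acts as a normal step. Then defects eventually disappear for
good, $\beta=\ln\lambda$, and (\ref{linear}) holds. From now on,
$s\neq1$.

An error creates a defect $e$, and the pair $(0,e)$ has amplitudes
$(S-1)Du$. A second error, $d$ steps later, picks up the extra term
$g_de$ in (\ref{form}). The two errors together act as
\begin{equation}
\label{pair}
P_d=\big[SD^dS+g_d(S-1)\big]D.
\end{equation}
We call the pair {\it reversing} if $P_d^{++}=0$, so that it leaves
nothing of the growing mode in the growing mode. This condition reads
\begin{equation*}
s^2\lambda^d+(1-s)(1-\bar s)\bar\lambda^d=g_d(1-s).
\end{equation*}
Since $\sqrt5(1-s)=\lambda-a-b/\lambda$, it is equivalent to
\begin{equation}
\label{gd}
g_d=t+F_{d+1}-aF_d-bF_{d-1},\quad t=\frac{2s-1}{1-s}\lambda^d.
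\end{equation}
Hence $t$ must be an integer. The definition of $t$ gives
\begin{equation}
\label{divide}
(t+2\lambda^d)(\lambda-a-b/\lambda)=\sqrt5\,\lambda^d.
\end{equation}
Taking norms, with $L_d=\lambda^d+\bar\lambda^d=1,3,4,7,\ldots$, we
find
\begin{equation*}
t(t+2L_d)+4(-1)^d\in\{\pm1,\pm5\}.
\end{equation*}
The product $t(t+2L_d)$ is then nonzero, so
$2L_d-1\leq|t(t+2L_d)|\leq9$ and $d\leq3$. The solutions are
$t=1,-3,-1$ for $d=1$, then $t=-1,-5,-3$ for $d=2$, and $t=1,-9$ for
$d=3$. Equations (\ref{divide}) and (\ref{gd}) turn them into the
columns of (\ref{list}), in that order. Different columns have
different $(a,b)$, so exactly $\delta$ separations $d$ give a
reversing pair.

Next, we group the errors into clusters. After $k$ normal steps, the
window has no defects. A {\it cluster} starts with an error on such a
window, and it ends as soon as $k$ consecutive normal steps have been
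made. It is followed by $T$ further normal steps, with
${\rm Prob}(T=j)=\epsilon(1-\epsilon)^j$ for $j\geq0$. A cluster and
this waiting period form a {\it cycle}. All clusters and waiting
periods are independent.

Let $\ell$ be the number of steps in a cluster. The cluster has at
least $j$ errors with probability $p^{j-1}$, where
$p=1-(1-\epsilon)^k$, and with $j$ errors it has $\ell\leq jk+1$.
Writing $\langle X;A\rangle$ for the average of $X$ times the
indicator of $A$, we have, for fixed $j$,
\begin{equation}
\label{tail}
\langle\ell;\text{at least $j$ errors}\rangle=O(\epsilon^{j-1}).
\end{equation}
In particular, $\langle\ell\rangle=k+1+O(\epsilon)$. A single error
has the matrix $D^kSD$. For each $d\leq k$, two errors at separation
$d$ have the matrix $D^kP_d$ and probability
$\epsilon+O(\epsilon^2)$.

Every cluster acts on $(x_{n-1},x_n)$ by an integer matrix. Its action
$C$ on amplitudes thus has integer determinant, entries in
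$\mathbb{Z}[\lambda]/\sqrt5$, and the symmetry
\begin{equation*}
C^{--}=\overline{C^{++}},\qquad C^{-+}=\overline{C^{+-}}.
\end{equation*}
As the rule is not fatal, no product of cluster matrices and powers of
$D$ vanishes. So $C$ is diagonal, antidiagonal, or {\it full}, meaning
that all four entries are nonzero. Let $K$ denote constants
independent of $\epsilon$. The entries are at most $e^{K\ell}$ in
modulus, and a nonzero entry times its conjugate has modulus at least
$1/5$. Therefore all nonzero entries satisfy
\begin{equation}
\label{entries}
e^{-K\ell}\leq|C^{\sigma\sigma'}|\leq e^{K\ell}.
\end{equation}
Also, $\|C^{-1}\|\leq e^{K\ell}$ when $C$ is invertible. Singular
clusters do occur, for example two consecutive errors
$x_{n+1}=x_{n-2}-x_n$.

We follow one vector through the cycles,
\begin{equation}
v_i=C_iu_{i-1},\qquad u_i=D^{T_i}v_i.
\end{equation}
Conditioning on the first $k$ steps being normal shows that the
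product of these matrices grows at the rate
\begin{equation}
\label{Lambda}
\Lambda=\beta\,\langle T+\ell\rangle,\qquad
\langle T+\ell\rangle=\epsilon^{-1}+O(1),
\end{equation}
per cycle. We take for $u_0$ the amplitudes of a nonzero integer pair,
chosen as follows. If there is a singular cluster, $u_0$ spans its
image. Then $u_n$ never vanishes, and it grows at the rate $\Lambda$,
because the product begins with that cluster with positive
probability. If there is none, any choice has this rate by a theorem
of Furstenberg and Kifer \cite{fki}. The theorem applies because the
only lines invariant under $D$ are the axes, and $D^kSD$ preserves
neither. In both cases $u_n$ represents a nonzero integer pair, so
$|\ln\|u_n\||\leq K\sum_{i\leq n}(\ell_i+T_i)$. By uniform
integrability,
\begin{equation}
\label{mean}
\Lambda=\lim_{n\to\infty}n^{-1}\langle\ln\|u_n\|\rangle.
\end{equation}

We now bound the cancellations. Each component of $C_iu_{i-1}$ is a
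sum of two terms. Call cycle $i$ {\it resonant} if, in some component,
both terms are nonzero and their moduli are within a factor of two.
For a nonresonant cycle,
\begin{equation}
\label{clean}
|v_i^\sigma|\geq\tfrac12\max_{\sigma'}
|C_i^{\sigma\sigma'}u_{i-1}^{\sigma'}|,\qquad\sigma=\pm.
\end{equation}
Resonance requires that $C_i$ be full and that $|u_{i-1}^+/u_{i-1}^-|$
lie in one of two {\it resonance intervals} of the form $[y/2,2y]$,
determined by $C_i$. Each normal step multiplies this ratio by
$\lambda^2>2$, so at most four values of $T_{i-1}$ produce a
resonance. For $i\geq2$, given all the clusters and
$T_1,\ldots,T_{i-2}$, we get
\begin{equation}
\label{four}
{\rm Prob}(\text{cycle $i$ is resonant})\leq4\epsilon.
\end{equation}

If cycle $i$ is nonresonant, or if $C_i$ is invertible, then
$\|v_i\|\geq e^{-K\ell_i}\|u_{i-1}\|$, and we set $R_i=0$. Otherwise,
let $i'<i$ be the last preceding singular cycle, with $i'=1$ if there
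is none. Let $R_i$ be the total number of steps in the cycles
$i',\ldots,i-1$. A singular cluster has rank one, so $u_{i-1}$ is a
multiple of an integer pair of size $O(e^{KR_i})$. The vector $v_i$ is
the same multiple of a nonzero integer pair. In every case, therefore,
\begin{equation}
\label{loss}
-K(\ell_i+R_i)\leq\ln\frac{\|v_i\|}{\|u_{i-1}\|}\leq K\ell_i.
\end{equation}

Put $R=\limsup n^{-1}\sum_{i\leq n}\langle R_i\rangle$. This is zero
if there are no singular clusters. Otherwise, the steps of cycle $j$
are counted in the sum at most once, and only if the first singular
cycle $J>j$ is resonant. Hence
\begin{equation*}
R\leq\sup_{j\geq2}\,\langle\ell_j+T_j;\ J\text{ resonant}\rangle.
\end{equation*}
The clusters determine $J$ and $\ell_j$, so the term with $\ell_j$ is
$O(\epsilon)$ by (\ref{four}). Weighting by $T_j/\langle T\rangle$
defines a new probability, ${\rm Prob}^*$. Under it, $T_j=r$ has
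probability $r\epsilon^2(1-\epsilon)^{r-1}\leq\epsilon$, while
independence and all the other distributions are unchanged. Thus
(\ref{four}) holds for ${\rm Prob}^*$ too, and
\begin{equation}
\label{R}
R\leq O(\epsilon)+\epsilon^{-1}\sup_{j\geq2}
{\rm Prob}^*(J\text{ resonant})=O(1).
\end{equation}

Incidentally, $\beta$ also describes the sequence started from the
Fibonacci numbers, which begins with a waiting period. Without
singular clusters, its window grows at the rate $\beta$ almost surely.
Otherwise, the first singular cluster either maps it to a nonzero
vector of its image, with the same outcome, or annihilates it.
Annihilation requires a resonance, so it has probability at most
$4\epsilon$.

We are ready to prove (\ref{linear}). Let $s\neq0,1$, so that $SD$ is
full. Call a cycle {\it plain} if it has a single error and is not
resonant. In a plain cycle, (\ref{clean}) shows that both components
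of $SDu_{i-1}$ are comparable with $\|u_{i-1}\|$. Therefore
$|v_i^+/v_i^-|$ is comparable with $\lambda^{2k}$, with constants that
depend only on $s$.

This lets us avoid most resonances by increasing $k$. The {\it
pattern} of a cluster is its succession of steps from the first error
to the last. The resonance intervals depend only on the pattern, since
the final factor $D^k$ merely rescales the rows. Let $\mathcal F$
consist of the single error and, if singular patterns exist, of those
with the smallest number $j_0$ of errors. Such a pattern has no run of
normal steps as long as the original memory of the rule. Otherwise its
matrix would factor, and a pattern with fewer errors would be
singular. So $\mathcal F$ is finite and independent of $k$.

Fix $k\geq3$ so large that, in every plain cycle, $|v_i^+/v_i^-|$
exceeds $1$ and lies above all resonance intervals of $\mathcal F$.
Then a plain cycle has
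\begin{equation}
\label{plain}
\|u_i\|=\lambda^{T_i}|v_i^+|,\quad
\ln\Big|\frac{u_i^-}{u_i^+}\Big|=-2T_i\ln\lambda+O(1),
\end{equation}
and the next cycle is nonresonant if its pattern is in $\mathcal F$.

This choice improves (\ref{R}). Let $q$ be the probability that a
cluster is singular, and suppose $q>0$. Then $q$ is at least a
constant times $\epsilon^{j_0-1}$, so the pattern of cycle $J$ lies
outside $\mathcal F$ with probability at most $p^{j_0}/q=O(\epsilon)$.
Cycle $J-1$ has more than one error with probability at most
$p+\sum_{r\geq0}(1-q)^rpq=2p$. Both events depend only on the
clusters, so by (\ref{four}) they contribute $O(\epsilon^2)$ to
${\rm Prob}^*(J\text{ resonant})$. If neither occurs, $J$ can be
resonant only if $J-1$ is resonant as well. Applying (\ref{four})
twice bounds that probability by $16\epsilon^2$. Hence
\begin{equation}
\label{R2}
R=O(\epsilon).
\end{equation}

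It remains to average the increment
\begin{equation*}
Y_i=\ln\frac{\|u_i\|}{\|u_{i-1}\|}-T_i\ln\lambda,\qquad i\geq3.
\end{equation*}
A cycle fails to be plain with probability $O(\epsilon)$, even when we
condition on whether the previous one is plain. There are five cases.

(1) Cycles $i-1$ and $i$ are both plain. This has probability
$1-O(\epsilon)$. In
$v_i^+=\lambda^k[s\lambda u_{i-1}^++(1-\bar s)\bar\lambda u_{i-1}^-]$,
the second term is at most half the first in modulus. So (\ref{plain})
gives
\begin{equation*}
Y_i=(k+1)\ln\lambda+\ln|s|+O(\lambda^{-2T_{i-1}}).
\end{equation*}
The last term has average $O(\epsilon)$.

(2) Cycle $i$ is plain and $i-1$ is not. This has probability
$O(\epsilon)$, and $Y_i=O(1)$.

(3) Cycle $i-1$ is plain, and cycle $i$ is nonresonant and has exactly
two errors, which are not reversing. This has probability
$O(\epsilon)$. By (\ref{clean}),
$|v_i^+|\geq\frac12|C_i^{++}|\,\|u_{i-1}\|$, so again $Y_i=O(1)$.

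(4) Cycle $i-1$ is plain and cluster $i$ is a reversing pair. This has
probability $\delta\epsilon+O(\epsilon^2)$, and it is independent of
$(T_{i-1},T_i)$. The matrix $C_i$ is antidiagonal, so it exchanges the
two amplitudes, up to fixed nonzero factors. By (\ref{plain}),
\begin{equation}
Y_i=-2\min(T_{i-1},T_i)\ln\lambda+O(1).
\end{equation}
The minimum has average
$\sum_{j\geq1}(1-\epsilon)^{2j}=1/(2\epsilon)+O(1)$. This case
contributes $-\delta\ln\lambda+O(\epsilon)$ to $\langle Y_i\rangle$.

(5) In the remaining situations, neither cycle is plain, or cycle $i$
has at least three errors, or it has two errors and is resonant. By
(\ref{tail}) and (\ref{four}), this event $A$ satisfies
$\langle\ell_i;A\rangle=O(\epsilon^2)$, and it is independent of
$T_i$. By (\ref{loss}), $|Y_i|\leq K(\ell_i+T_i+R_i)$. The
contribution is thus at most $O(\epsilon)+K\langle R_i\rangle$ in
modulus.

Adding the five cases and using (\ref{mean}) and (\ref{R2}), we obtain
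\begin{equation*}
\Lambda=\langle T+\ell\rangle\ln\lambda+\ln|s|-\delta\ln\lambda+O(\epsilon).
\end{equation*}
With (\ref{Lambda}), this proves the first result (\ref{linear}). Case
(4) explains the anomaly. A reversing pair is rarer than a single
error by a factor $\epsilon$, but it undoes of order $1/\epsilon$
steps of growth.

We turn to $s=0$, where a single error already exchanges the two
modes. If $m=0$, the error is $x_{n+1}=-x_{n-1}$, and every step acts
as $D$ or $SD$. A product of $n$ steps has two nonzero entries, with
moduli $\lambda^{\pm Z_n}$. Here $Z_n$ is a sum of $n$ signs that
change at each error. These signs form a symmetric two-state Markov
chain, so $Z_n/n\to0$ and $\beta=0$.

For $m\geq1$, pairs of errors restore some growth. Equation
(\ref{pair}) becomes
\begin{equation}
P_d=\begin{pmatrix}\bar\lambda^d-g_d&g_d\\g_d&\lambda^d-g_d\end{pmatrix}D.
\end{equation}
Since $\lambda^d$ is irrational, this matrix is full if $g_d\neq0$ and
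diagonal otherwise. The probabilities $\rho$ and $\kappa$ that a
cluster is full and antidiagonal, respectively, are therefore
\begin{equation}
\label{rho}
\rho=m\epsilon+O(\epsilon^2),\qquad\kappa=1-O(\epsilon).
\end{equation}

Divide the cycles into {\it stretches}, each running from a full
cluster up to, but not including, the next one. A stretch contains
$1/\rho$ cycles on average. For the stretch starting with cycle $i$,
define
\begin{equation}
Z=T_i\pm T_{i+1}\pm\cdots,
\end{equation}
where the sum runs over the stretch and the sign changes at each
antidiagonal cluster. Let $\ell_{\rm tot}$ be the total length of its
clusters. By (\ref{entries}), the product of the matrices that follow
$C_i$ in the stretch has two nonzero entries, one in each row and
column, with moduli $\exp[\pm Z\ln\lambda+O(\ell_{\rm tot})]$.

Let $\Delta$ be the change in $\ln\|u\|$ over the stretch. If cycle
$i$ is nonresonant, both components of $v_i$ have modulus
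$e^{O(\ell_i)}\|u_{i-1}\|$, because $C_i$ is full. Whichever sign $Z$
has, one of them is amplified, and
\begin{equation}
\label{gain}
\Delta=|Z|\ln\lambda+O(\ell_{\rm tot}).
\end{equation}
If cycle $i$ is resonant, (\ref{loss}) shows that (\ref{gain}) holds
with an additional error of at most $2|Z|\ln\lambda+KR_i$. Given that
$C_i$ is full, resonance is independent of $Z$ and has probability at
most $4\epsilon$. We sum over the stretches that start among the first
$n$ cycles. At fixed $\epsilon$, the boundary terms have bounded
averages, so (\ref{mean}) and (\ref{R}) give
\begin{equation}
\label{stretch}
\Lambda=[1+O(\epsilon)]\,\rho\,\langle|Z|\rangle\ln\lambda+O(1).
\end{equation}

To compute $\langle|Z|\rangle$, write $T_j=\lfloor\tau_j/\eta\rfloor$,
where $\eta=-\ln(1-\epsilon)$ and the $\tau_j$ are independent
exponential variables of mean one. Let $W$ be the corresponding signed
sum of the $\tau_j$. Rounding changes each term by less than one, so
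\begin{equation}
\label{round}
\langle|Z|\rangle=\eta^{-1}\langle|W|\rangle+O(1/\rho).
\end{equation}
The variable $W$ is the displacement of a telegraph particle
\cite{kac} that moves at unit speed, reverses at rate $\kappa$, and
stops at rate $\rho$. Let $\phi_\pm=\langle e^{i\xi W}\rangle$ for the
two initial directions. Conditioning on the first reversal or stop
gives
\begin{equation*}
\phi_\pm=\frac{\rho+\kappa\phi_\mp}{\rho+\kappa\mp i\xi},
\end{equation*}
and therefore
\begin{equation}
\frac{\phi_++\phi_-}{2}=\frac{\alpha^2}{\alpha^2+\xi^2},\qquad
\alpha^2=\rho(\rho+2\kappa).
\end{equation}
This is the Fourier transform of $\frac{\alpha}{2}e^{-\alpha|W|}$. The
distribution of $|W|$ does not depend on the initial direction, so
$\langle|W|\rangle=1/\alpha$. Equations (\ref{Lambda}),
(\ref{stretch}), and (\ref{round}) now yield
\begin{equation}
\beta=\sqrt{\frac{\rho}{\rho+2\kappa}}\;\ln\lambda+O(\epsilon).
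\end{equation}
Substituting (\ref{rho}) proves the second result (\ref{root}).

To summarize, for every nonfatal linear error with integer
coefficients and finite memory, the leading effect of weak disorder is
decided by clusters of one and two errors. If neither kind exchanges
the growing and decaying modes, single-error perturbation theory is
correct to first order. If a pair exchanges them, the slope drops by
$\ln\lambda$. If a single error exchanges them, the logarithm of the
sequence diffuses. It then drifts upward only because rare clusters
mix the modes again, and this produces the square root.

Several questions remain. We have given sufficient conditions for a
rule to be nonfatal, but no test that decides every case. Is there
one? Do (\ref{linear}) and (\ref{root}) begin convergent series in
$\epsilon$ and $\sqrt\epsilon$? What happens for real coefficients,
where the arithmetic bounds (\ref{entries}) and (\ref{loss}) are not
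available?

\begin{thebibliography}{99}
\bibitem{dv} D.~Viswanath, Math. Comp. {\bf 69}, 1131 (2000).

\bibitem{jrr} \'E.~Janvresse, B.~Rittaud, and T.~de la Rue, Probab.
Theory Relat. Fields {\bf 142}, 619 (2008); arXiv:math/0611860,
Theorem 1.3.

\bibitem{bk} E.~Ben-Naim and P.~L.~Krapivsky, J. Phys. A {\bf 39},
L301 (2006).

\bibitem{fk} H.~Furstenberg and H.~Kesten, Ann. Math. Statist.
{\bf 31}, 457 (1960).

\bibitem{yp} Y.~Peres, in {\it Lyapunov Exponents}, Lecture Notes in
Math. {\bf 1486} (Springer, Berlin, 1991), p.~64.

\bibitem{bv} C.~Bocker-Neto and M.~Viana, Ergodic Theory Dynam.
Systems {\bf 37}, 1413 (2017).

\bibitem{yk} Y.~Kifer, Z. Wahrsch. Verw. Gebiete {\bf 61}, 83 (1982).

\bibitem{dh} B.~Derrida and H.~J.~Hilhorst, J. Phys. A {\bf 16}, 2641
(1983).

\bibitem{ggg} G.~Genovese, G.~Giacomin, and R.~L.~Greenblatt, Commun.
Math. Phys. {\bf 351}, 923 (2017).

\bibitem{df} R.~Dujardin and C.~Favre, Ann. H. Lebesgue {\bf 2}, 515
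(2019).

\bibitem{lr} R.~Lima and M.~Rahibe, J. Phys. A {\bf 27}, 3427 (1994).

\bibitem{ddgk} P.~Duarte, M.~Dur\~aes, T.~Graxinha, and S.~Klein,
J. Spectr. Theory {\bf 16}, 1197 (2026).

\bibitem{fki} H.~Furstenberg and Y.~Kifer, Israel J. Math. {\bf 46},
12 (1983). We use the following statement. Let $G_i$ be independent,
identically distributed, invertible real matrices with
$\ln^+\|G_i^{\pm1}\|$ integrable. Suppose that no proper nonzero
subspace is almost surely invariant. Then for each fixed $u\neq0$,
$n^{-1}\ln\|G_n\cdots G_1u\|$ converges almost surely to the largest
Lyapunov exponent.

\bibitem{kac} M.~Kac, Rocky Mountain J. Math. {\bf 4}, 497 (1974).
\end{thebibliography}
\end{document}
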